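# The Exact Unique-Games Threshold for Security Assessment in Positive Networks of Bounded Katz Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how accurately the worst-case disruption of non-negative, energy-bounded stealthy attacks on a positive network can be computed in polynomial time, over an infinite horizon. The answer depends on the *Katz load* κ, the largest ratio between the energy that an attack can deliver to a monitor and the energy that triggers its alarm. The robustness condition under which Nguyen, Anand and Teixeira compute the disruption exactly forces κ ≤ 1. For every rational κ > 1, we define a number ρ(κ) by a one-dimensional Gaussian variational problem. We (i) prove that approximation within any factor below ρ(κ) is Unique-Games-hard, using undirected networks with many attack and monitor nodes; (ii) give a semi-definite program (SDP) that attains every factor above ρ(κ) on all networks of load at most κ; and (iii) show that ρ(κ) > 1 and that ρ(κ) ∼ κ/(2e ln κ) as κ → ∞, whereas the SDP bounds of Nguyen et al. can err by a factor approaching κ/2. By a recent preprint proving the Unique Games Conjecture, the lower bound is an NP-hardness result. The published 2-to-2 games theorem alone gives NP-hardness below ρ(κ)/4.

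## I. Introduction

Networks that carry water, traffic or goods have non-negative states, and their operators can usually watch only some of the nodes. Before deciding where to place monitors, an operator needs to know how much damage remains possible without an alarm. The output-to-output gain [2] measures this damage. We call it the worst-case disruption.

Several SDPs are available for this metric. Attacks of either sign are treated in [3]. Nguyen, Anand and Teixeira [1] consider non-negative attacks on positive networks and obtain an SDP upper bound. Under a robustness condition, they show that the bound is exact and reduces to a small program in two Katz-like centrality matrices. When the condition fails, they propose their programs as estimates and test them on random graphs. Further upper bounds for non-negative inputs use diagonal storage functions [4] or positive filters [5]. To our knowledge, no bound is known on how accurate an efficient assessment of the metric in [1] can be.

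For constraint satisfaction problems, such limits are obtained by matching Gaussian rounding of an SDP with a reduction from Unique Games [6]–[9]. The closest results of this kind are the threshold of order $q/\log q$ for two-variable constraints over $q$ labels [6], [10], and the relaxation of games by non-negative functions due to Dinur and Steurer [11]. We borrow their methods. Their results do not cover the present problem, which has unbounded signals, hard alarm constraints, and dynamics whose time scales may differ exponentially.

In this paper, we identify the limit as a function of one Katz-type quantity, the load κ. The contributions are as follows.

- For rational κ > 1, every approximation factor below ρ(κ) is Unique-Games-hard (Theorem 1). It is therefore NP-hard by the preprint [12]. Without the energy bound, every constant factor is NP-hard, and this does not rely on [12].
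- With the energy bound, a polynomial-size SDP attains every factor above ρ(κ) on all networks of load at most κ (Theorem 2).
- We have ρ(κ) > 1 for all κ > 1, and ρ(κ) ∼ κ/(2e ln κ) (Theorem 3). A closed-form Katz estimate already has factor κ. The best possible improvement on it is thus asymptotically 2e ln κ.

Section II states the problem. Sections III and IV give the lower bound and the matching SDP. Section V evaluates the threshold and compares it with [1], and Section VI concludes. Appendix A states the external results that we use.

**Notation:** $\|\cdot\|$ is the $\mathcal L_2[0,\infty)$ norm of a signal, the Euclidean norm of a vector, or the spectral norm of a matrix. Norms on probability spaces are written $\|\cdot\|_p$. Attack signals vanish at negative times. We write $a_\pm=\max(\pm a,0)$, $[n]=\{1,\dots,n\}$ and $\imath=\sqrt{-1}$. Scalar functions and the order $\ge$ act entrywise on matrices.

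## II. Problem Formulation

We first recall the model of [1]. We then define the Katz load and the threshold function.

### A. Positive networks under attacks

Consider a strongly connected digraph on $N\ge2$ nodes, with adjacency matrix $A\ge0$ and a positive diagonal matrix $\Theta$ of self-loop gains. Put $L=\operatorname{diag}(A\mathbf 1)+\Theta-A$. Let $\mathcal A$ be a set of $\alpha\ge1$ attack nodes, let $E=[e_a]_{a\in\mathcal A}$, and let $\mathcal M$ be the monitor set. The state obeys
$$\dot x=-Lx+AE\zeta,\qquad x(0)=0 .$$
For positive weights $W=\operatorname{diag}(w_i)$ and positive thresholds $\delta_m$, the worst-case disruption is
$$Q=\sup\left\{\|Wx\|^2:\ \zeta\in\mathcal L_2,\ \zeta\ge0,\ \|x_m\|\le\delta_m\ (m\in\mathcal M),\ \epsilon\|\zeta_a\|^2\le1\ (a\in\mathcal A)\right\}.\tag{1}$$

The data $A,\Theta,w_i^2,\delta_m^2,\epsilon$ are rational and written in binary. Any $\epsilon>0$ can be rescaled to $1$, so we take $\epsilon=1$ unless we state that $\epsilon=0$. In [1], $AE$ is assumed to have full column rank. Our hard instances satisfy this assumption, and our algorithm does not need it.

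### B. Katz centrality and the load

The Katz-like matrices of [1] are $WK$ and $\operatorname{diag}(\delta)^{-1}K$, where $K=L^{-1}A$ has positive entries. Put
$$k_i=\sum_{a\in\mathcal A}K_{ia},\qquad Q_\infty=\sum_iw_i^2k_i^2,\qquad \beta_m=\delta_m^2/k_m^2 .$$

**Definition 1 (Katz load).** The load of the network is $\max_{m\in\mathcal M}1/\beta_m$.

Each function $g_{ia}(t)=(e^{-Lt}A)_{ia}/K_{ia}$ is a probability density on $t\ge0$. Given a node $i$, draw $a,b\in\mathcal A$ independently with probabilities $K_{ia}/k_i$ and $K_{ib}/k_i$. Then draw independent delays $t_1\sim g_{ia}$ and $t_2\sim g_{ib}$. For a bounded $\alpha\times\alpha$ matrix function $R$, define
$$\Lambda_i(R)=\mathbb E\,R_{ab}(t_2-t_1),\qquad \Lambda_0=Q_\infty^{-1}\sum_iw_i^2k_i^2\Lambda_i .$$
The correlation of an attack is $R_{ab}(\tau)=\int\zeta_a(t+\tau)\zeta_b(t)\,dt$. Expanding the convolution that gives $x_i$ yields
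$$\|x_i\|^2=k_i^2\Lambda_i(R),\qquad \|Wx\|^2=Q_\infty\Lambda_0(R).\tag{2}$$

The next lemma turns random signals into attacks. It uses the time-shift argument of [18].

**Lemma 1 (Stationary attacks).** Let $Z\ge0$ be a measurable random process with $\mathbb E\,Z_a(t+\tau)Z_b(t)=R_{ab}(\tau)$ for all $t,\tau$. If $R_{aa}(0)\le1$ for $a\in\mathcal A$ and $\Lambda_m(R)\le\beta_m$ for $m\in\mathcal M$, then $Q\ge Q_\infty\Lambda_0(R)$.

*Proof.* Let $\mathcal C$ be the closure of the set of energy vectors $((\|\zeta_a\|^2)_a,(\|x_i\|^2)_i)$ of non-negative $\zeta\in\mathcal L_2$. The energy vector of $\zeta+\zeta'(\cdot-s)$ tends to the sum of the two energy vectors as $s\to\infty$. Hence $\mathcal C$ is a closed convex cone.

The mean energy vector of $s^{-1/2}Z\,1_{[0,s]}$ therefore lies in $\mathcal C$. This signal has mean correlation $(1-|\tau|/s)_+R(\tau)$. Letting $s\to\infty$ gives $((R_{aa}(0))_a,(k_i^2\Lambda_i(R))_i)\in\mathcal C$. Attacks whose energy vectors approach this point become feasible after scaling by factors that tend to $1$. ∎

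**Lemma 2 (Katz estimate).** Without monitors, the disruption equals $Q_\infty$. If the load is at most $\kappa$, where $\kappa\ge1$, then
$$Q_\infty/\kappa\le Q\le Q_\infty .$$
The robustness condition $Q_\infty\le\min_iw_i^2\,\min_{m\in\mathcal M}\delta_m^2$ of [1] implies that the load is at most $1$.

*Proof.* Feasible attacks have $R\le1$, so (2) gives $Q\le Q_\infty$. For the lower bounds, apply Lemma 1 with $Z\equiv\mathbf 1$ when there are no monitors, and with $Z\equiv\kappa^{-1/2}\mathbf 1$ otherwise. The last claim follows from $w_m^2k_m^2\le Q_\infty$. ∎

The formula for $Q_\infty$ is an instance of the static-gain principle for positive systems [19]. By (2), no attack within the energy bound can raise an alarm when the load is at most $1$. The exactness theorem of [1] lies entirely in this regime.

### C. The assessment problem

An algorithm *has factor* $\gamma$ if it returns $\widehat Q$ with $Q\le\widehat Q\le\gamma Q$. By Lemma 2, returning $Q_\infty$ has factor κ.

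**Problem 1 (Best scalable assessment).** Given $\kappa>1$, find the infimum of the factors attainable in polynomial time on networks of load at most κ.

Let $X,Y$ be jointly normal standard variables with correlation $c$. For a square-integrable function $F$ with orthonormal Hermite coefficients $\hat F_l$, put
$$\Phi_F(c)=\mathbb E\,F(X)F(Y)=\sum_{l\ge0}\hat F_l^2c^l,\qquad \mathcal N_\kappa(F)=\mathbb EF^2+(\kappa-1)(\mathbb EF)^2 .$$

**Definition 2 (Threshold function).** For $c\in[0,1]$, let
$$V_\kappa(c)=\sup\{\Phi_F(c):\ F:\mathbb R\to[0,\infty),\ \mathcal N_\kappa(F)\le1\},\qquad \rho(\kappa)=\max_{0\le c\le1}\frac{c}{V_\kappa(c)} .$$

Constant functions give $V_\kappa\ge1/\kappa$, and $\Phi_F(c)\le\mathbb EF^2$ gives $V_\kappa\le1$. As a supremum of continuous, convex, non-decreasing functions, $V_\kappa$ is lower semicontinuous, convex and non-decreasing. It is therefore continuous on $[0,1]$.

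## III. A Lower Bound for Security Assessment

In this section, we realize static packing programs as networks. We then encode unique games in such programs.

### A. Static programs inside networks

Let $G$ and $H$ be non-negative rational matrices with $\alpha$ columns and unit row sums. Let $p$ be a positive rational probability vector on the rows of $H$. Define
$$\operatorname{val}=\sup\Big\{\sum_ip_i\|(Hz)_i\|^2:\ z\ge0,\ \|z_a\|\le1\ \ \forall a,\ \ \|(Gz)_m\|^2\le1/\kappa\ \ \forall m\Big\}.\tag{3}$$

**Lemma 3 (Embedding).** Fix rationals $\kappa>1$ and $\xi\in(0,1/2)$. One can construct in polynomial time a connected undirected network of load κ, with $AE$ of full column rank, such that
$$Q_\infty=1+O(\xi),\qquad Q=\operatorname{val}+O(\xi).$$
Suppose also that every column of $G$ has an entry at least $\lambda$, where $0<\lambda\le\kappa^{-1/2}$. Then the disruption for $\epsilon=0$ is at most $(\operatorname{val}+O(\xi))/(\kappa\lambda^2)$. The implied constants depend only on κ.

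*Proof.* Stack $G$, $H$, $I_\alpha$ and $\alpha^{-1}\mathbf 1^\top$ into a matrix $B$, and put
$$A=\begin{bmatrix}0&B^\top\\ B&0\end{bmatrix},\qquad D=\lceil N+N^3/\xi\rceil,\qquad \Theta=DI-\operatorname{diag}(A\mathbf 1).$$
The first $\alpha$ nodes are attacked. The identity block gives full column rank, and the last row of $B$ gives connectivity. Monitor the rows of $G$, with $\delta_m^2=k_m^2/\kappa$. Put $w_i^2=D^2p_i$ on the rows of $H$ and $w_i^2=D^2\xi/N$ elsewhere.

Let $z$ be the attack $\zeta$ filtered by $D/(s+D)$. Then $z\ge0$ and $\|z_a\|\le\|\zeta_a\|$. Since $L=DI-A$, the Laplace transforms satisfy
$$D\hat x=\sum_{l\ge0}\Big(\frac A{s+D}\Big)^lAE\hat z .$$
Thus $Dx\ge AEz$ pointwise. Since $\|A\|\le N$, the bounds $\|z_a\|\le1$ imply
$$\|Dx-AEz\|\le N^2\sqrt\alpha/(D-N)\le\xi .$$
The same estimate at $s=0$ gives
$$\|DKEv-AEv\|\le\xi\qquad\text{for }v\in[-1,1]^\alpha.\tag{4}$$
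Hence $Q_\infty=1+O(\xi)$. Moreover, whenever all $\|z_a\|\le1$,
$$\|Wx\|^2=\sum_ip_i\|(Hz)_i\|^2+O(\xi),\qquad \|x_m\|/\delta_m=\sqrt\kappa\,\|(Gz)_m\|+O(\xi).\tag{5}$$

A feasible attack therefore gives a feasible point of (3) after scaling by $1-O(\xi)$. This proves $Q\le\operatorname{val}+O(\xi)$.

Conversely, let $z^0$ be feasible in (3), and take $\zeta(t)=s^{-1/2}z^0(t/s)$. This dilation preserves every norm in (3), and $\|z-\zeta\|\to0$ as $s\to\infty$ by Plancherel's theorem. Applying (5) and scaling again gives $Q\ge\operatorname{val}-O(\xi)$.

Finally, let $\epsilon=0$. For each $a$, some monitor $m$ gives $\lambda\|z_a\|\le D\|x_m\|\le(1+\xi)/\sqrt\kappa$. Multiplying the attack by $\lambda\sqrt\kappa/(1+\xi)\le1$ keeps it stealthy and ensures $\|z_a\|\le1$. The upper estimate above used nothing else. ∎

### B. Hardness of the assessment

A *unique game* is a bipartite graph with a rational probability distribution on its edges $e=(u,v)$ and a permutation $\pi_e$ of $[n]$ for each edge. A labeling $\ell$ satisfies $e$ if $\ell(v)=\pi_e(\ell(u))$. We write $\operatorname{opt}$ for the largest probability of satisfied edges over all labelings.

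**Theorem 1 (Lower bound).** Fix a rational $\kappa>1$, $c\in[0,1]$ and $\eta>0$. There is $\sigma>0$ with the following property. For every fixed $n$, unique games with $n$ labels can be mapped in polynomial time to undirected networks of load κ such that

(a) $Q\ge(c\cdot\operatorname{opt}^2-\eta)\,Q_\infty$;

(b) $Q\le(V_\kappa(c)+\eta)\,Q_\infty$ whenever $\operatorname{opt}\le\sigma$.

Both bounds also hold, with the same number $Q_\infty$, when $Q$ is computed with $\epsilon=0$.

*Proof.* See Appendix B. ∎

The exact value $V_\kappa$ comes from the design of the monitors. Each monitor receives weight about $\kappa^{-1/2}$ from one attack node and spreads the remaining weight over a large group. The average monitor energy in that group is then approximately $\mathcal N_\kappa/\kappa$.

**Corollary 1.** Fix a rational $\kappa>1$. On undirected networks of load κ, it is NP-hard to attain

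1. any factor below $\rho(\kappa)$, by the Unique Games Theorem of the preprint [12];
2. any factor below $\rho(\kappa)/4$, by the 2-to-2 games theorem [13], [14] alone.

For $\epsilon=0$, the latter theorem implies that every constant factor is NP-hard.

*Proof.* Choose $c$ attaining $\rho(\kappa)$, take $\eta$ small, and combine Theorem 1 with P1 or P2 of Appendix A. For $\epsilon=0$, choose κ large and use $\rho(\kappa)\to\infty$ from Theorem 3. ∎

## IV. A Matching Security Assessment

This section shows that the lower bound is tight, even for directed networks with arbitrary time scales. We use the fact that non-negative attacks have non-negative correlations at every lag. The task is to impose this with polynomially many constraints.

### A. Regularity of the delays

Fix a rational $h\in(0,1/2)$ and put $r=1+\lceil16N^2/h^2\rceil$. Let $\chi$ be the average of $r$ independent unit exponential variables. We smooth a correlation by a random dilation of time:
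$$\overline R(\tau)=\mathbb E\,R(\chi\tau).$$

**Lemma 4 (Regularity).** The following hold for every $i\in\{0,1,\dots,N\}$.

(a) If $R$ is continuous with entries in $[-1,1]$, then $|\Lambda_i(\overline R)-\Lambda_i(R)|\le h$.

(b) There is a rational $T\ge1$, independent of $i$ and computable in polynomial time, such that the lag in $\Lambda_i$ satisfies $\Pr(|t_2-t_1|\notin[1/T,T])\le h$.

*Proof.* Since $\Lambda_0$ is a mixture of the other functionals, let $i\ge1$.

(a) Put $v=Ke_a>0$ and $M=-\operatorname{diag}(v)^{-1}L\operatorname{diag}(v)$. Then $M$ is Metzler and Hurwitz, $M\mathbf 1\le0$, and $g_{ia}(t)=e_i^\top e^{Mt}(-M\mathbf 1)$. By the steepest increase property P6,
$$s^{-1}g_{ia}(t/s)\ge s^{-N}g_{ia}(t)\qquad(s\ge1).$$
Dilation by $s\ge1$ thus changes this density by at most $2(1-s^{-N})\le2N|\ln s|$ in $\mathcal L_1$. The last bound also holds for $s<1$, by exchanging the two densities. Dilating both delays gives
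$$|\Lambda_i(R(s\,\cdot))-\Lambda_i(R)|\le4N|\ln s| .$$
Now average over $s=\chi$ and use $\mathbb E\ln^2\chi\le\mathbb E(\chi-2+1/\chi)=1/(r-1)$.

(b) The matrix $e^{-Lt}$ is substochastic, so $g_{ia}\le\max_jA_{ja}/K_{ia}$. The mean of $g_{ia}$ is $(L^{-2}A)_{ia}/K_{ia}$. Let $C_0\ge1$ bound all these numbers. The events $|t_2-t_1|<1/T$ and $|t_2-t_1|>T$ each have probability at most $2C_0/T$. Take $T=4C_0/h$. ∎

### B. The SDP

Let $\Omega\subset[h/T,rT/h]$ be a rational grid whose consecutive points have ratio at most $1+h/r$. Include both endpoints, as well as $1/T$ and $T$. A geometric progression with these points added has $O((r/h)\ln(rT/h))$ points.

Put $\phi(u)=\mathbb E\,e^{\imath u\chi}=(1-\imath u/r)^{-r}$. For Hermitian $\alpha\times\alpha$ matrices $S=(S_\omega)_{\omega\in\Omega}$, define
$$R^S(\tau)=\operatorname{Re}\sum_\omega S_\omega e^{\imath\omega\tau},\qquad\text{so that}\qquad \overline{R^S}(\tau)=\operatorname{Re}\sum_\omega S_\omega\phi(\omega\tau).$$
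With the frequency-dependent Katz matrices $K_\omega=(\imath\omega I+L)^{-1}AE$, we have
$$k_i^2\Lambda_i(R^S)=\sum_\omega(K_\omega S_\omega K_\omega^*)_{ii}.$$
The following is therefore an SDP with rational data:
$$\begin{aligned}c^\star=\max_{S_\omega\succeq0}\quad&\Lambda_0(R^S)\\ \text{s.t.}\quad&R^S_{aa}(0)\le1&&(a\in\mathcal A),\\ &\Lambda_m(R^S)\le\beta_m+6h&&(m\in\mathcal M),\\ &\overline{R^S}(\tau)\ge-2h&&(\tau\in\Omega\cap[1/T,T]).\end{aligned}\tag{6}$$

**Theorem 2 (Matching assessment).** Let $\kappa>1$ and $\eta\in(0,1)$ be rational. For every network of load at most κ, one can compute $\hat c\in[0,1]$ from (6) such that
$$V_\kappa(\hat c)-\eta\ \le\ Q/Q_\infty\ \le\ \hat c+\eta .$$
The running time is polynomial in the input length, κ and $1/\eta$. The estimate $\widehat Q=(\hat c+\eta)Q_\infty$ has factor $\rho(\kappa)+(\rho(\kappa)+1)\kappa\eta$.

*Proof.* See Appendix C. ∎

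Given [12] and P ≠ NP, the answer to Problem 1 is thus $\rho(\kappa)$ for every rational $\kappa>1$.

**Remark 1.** The two theorems match at every disruption level $c\in(1/\kappa,1)$. One can distinguish $Q/Q_\infty\ge c+\eta$ from $Q/Q_\infty<V_\kappa(c)-\eta$ in polynomial time. For small $\eta$, distinguishing $Q/Q_\infty\ge c-\eta$ from $Q/Q_\infty\le V_\kappa(c)+\eta$ is Unique-Games-hard.

## V. Evaluation of the Threshold

We now estimate $\rho$ and compare it with the guarantees of the programs in [1].

**Theorem 3 (Size of the threshold).** For every $\kappa>1$,
$$1<\rho(\kappa)\le1+\frac{\kappa-1}{\pi}.$$
For $\kappa\ge2$ we have $\rho(\kappa)\ge\kappa/(2e\ln\kappa)$, and the ratio of these two quantities tends to $1$ as $\kappa\to\infty$.

*Proof.* See Appendix D. ∎

Load $1$ is therefore a sharp boundary. Up to it, $Q$ has a closed form. At every larger rational load, a polynomial-time approximation scheme would imply P = NP, given [12].

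**Example 1 (Error of the existing SDPs).** The Katz program of [1] minimizes $\sum_m\gamma_m\delta_m^2+\mathbf 1^\top\psi$ over $\gamma,\psi\ge0$, subject to
$$E^\top K^\top\Big(W^2-\sum_m\gamma_me_me_m^\top\Big)KE\preceq\operatorname{diag}(\psi).\tag{7}$$
The dissipation inequalities in [1], with full or diagonal storage, imply (7) when evaluated at the steady states $x=KEv$. Those two programs thus have values at least as large.

Apply Lemma 3 with $G=[\tfrac12\ \ \tfrac12]$, $H=I_2$ and $p=(\tfrac12,\tfrac12)$. The network has eight nodes. Non-negativity gives $\|z_1\|^2+\|z_2\|^2\le\|z_1+z_2\|^2\le4/\kappa$, so $Q\le2/\kappa+O(\xi)$.

For $v=(1,-1)^\top$, symmetry gives $e_m^\top KEv=0$. Then (4) and (7) give $\psi_1+\psi_2\ge1-O(\xi)$. As $\xi\to0$, all three programs overestimate $Q$ by a factor of at least $\kappa/2-o(1)$. By Theorem 3, $\kappa/2>\rho(\kappa)$ for all $\kappa\ge4$, and the ratio between them grows like $e\ln\kappa$.

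## VI. Conclusion

We determined the Unique-Games threshold for assessing non-negative, energy-bounded stealthy attacks over an infinite horizon, at every rational Katz load κ > 1. One SDP attains this threshold up to arbitrary accuracy, and undirected networks already exhibit the full hardness. The hard networks have growing numbers of attack and monitor nodes. Better factors may be possible when either number is fixed, and we do not settle that case.

## Appendix A: Supporting Results

Give $[q]^n$ the uniform measure. Every function on it has an orthogonal (Efron–Stein) decomposition $f=\sum_{J\subseteq[n]}f_J$. Here $f_J$ depends only on the coordinates in $J$ and has mean zero in each of them. Put
$$T_cf=\sum_Jc^{|J|}f_J,\qquad \Phi_f(c)=\|T_{\sqrt c}f\|_2^2,\qquad I_j^d(f)=\Big(\sum_{J\ni j,\ |J|\le d}\|f_J\|_2^2\Big)^{1/2}.$$
For $c\in[0,1]$, the operator $T_c$ is stochastic: it resamples each coordinate with probability $1-c$. Each $I_j^d$ is a seminorm, and $\sum_jI_j^d(f)^2\le d\|f\|_2^2$.

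We use the following results.

**P1** (Unique Games Theorem [12, Theorem 1.1]). For every $\sigma\in(0,1/2)$, there is $n$ for which it is NP-hard to distinguish $\operatorname{opt}\ge1-\sigma$ from $\operatorname{opt}\le\sigma$.

**P2** (Consequence of the 2-to-2 games theorem [13], [14]). For every $\sigma\in(0,1/4)$, there is $n$ for which it is NP-hard to distinguish $\operatorname{opt}\ge1/2-\sigma$ from $\operatorname{opt}\le\sigma$.

**P3** (Invariance principle [7]). Let $P:[q]^n\to\mathbb R$ have degree at most $d$, with $\|P\|_2\le1$ and $\max_jI_j^d(P)\le\vartheta$. Expand $P$ using an orthonormal basis for each coordinate that contains the constant $1$. Replace the non-constant basis functions by independent standard normals to obtain $\widetilde P$. Then, for $\psi\in C^3(\mathbb R)$,
$$|\mathbb E\psi(P)-\mathbb E\psi(\widetilde P)|\le C_{q,d}\,\vartheta\sup|\psi'''| .$$

**P4** (Borell [20]). Let $X,Y$ be $c$-correlated standard normal vectors, with $c\in[0,1]$. Among sets $B,B'$ of prescribed Gaussian measures, $\Pr(X\in B,\,Y\in B')$ is maximized by nested half-spaces.

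Applying P4 to pairs of level sets shows that replacing $F\ge0$ by its monotone one-dimensional rearrangement does not decrease $\Phi_F(c)$. The rearrangement preserves $\mathcal N_\kappa(F)$. Hence, in every dimension,
$$\Phi_F(c)\le V_\kappa(c)\,\mathcal N_\kappa(F)\qquad(F\ge0).\tag{8}$$

**P5** (Hypercontractivity [21]). On Gaussian space, $\Phi_F(c)\le\|F\|_{1+c}^2$ for $c\in[0,1]$.

**P6** (Steepest increase [15], [16]; see also [17]). Let $M$ be an $N\times N$ Hurwitz Metzler matrix with $M\mathbf 1\le0$, and let $g(t)=e_i^\top e^{Mt}(-M\mathbf 1)$. Then $g(t)/t^{N-1}$ is non-increasing for $t>0$.

## Appendix B: Proof of Theorem 1

The proof follows the long-code method of [6]. We first adapt the truncation argument of [7] to unbounded non-negative functions.

**Lemma 5 (Functions without influential coordinates).** Fix $q$, $\kappa>1$, $c\in[0,1)$ and $\eta>0$. There are $d$ and $\vartheta\in(0,1)$, independent of $n$, with the following property. If $f:[q]^n\to[0,\infty)$ satisfies $\|f\|_2\le b$ and $\max_jI_j^d(f)\le\vartheta b$, then
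$$\Phi_f(c)\le V_\kappa(c)\,\mathcal N_\kappa(f)+\eta b^2 .$$

*Proof.* By scaling, let $b=1$. Put $\xi=\eta/(5+4\kappa)$. Choose $s<1$ with $c^l(1-s^{2l})\le\xi$ for all $l\ge0$. Then choose $d$ with $s^d\le\xi$ and $c^d\le\xi$.

Let $P$ be the part of $T_sf$ of degree at most $d$. Since $T_sf\ge0$,
$$\Phi_P(c)\ge\Phi_f(c)-\xi,\qquad \mathcal N_\kappa(P)\le\mathcal N_\kappa(f),\qquad \|P_-\|_2\le\|P-T_sf\|_2\le\xi .$$
The Gaussian polynomial $\widetilde P$ has the same values of $\Phi$ and $\mathcal N_\kappa$ as $P$.

Convolve $t\mapsto t_-^2$ with a smooth even density supported on $[-\xi,\xi]$. The result has bounded third derivative and is uniformly within $\xi^2$ of $t_-^2$. By P3, we get $\|\widetilde P_-\|_2^2\le4\xi^2$ when $\vartheta$ is small enough.

Thus $F=\widetilde P_+$ is within $2\xi$ of $\widetilde P$, and both have norm at most $1$. Passing from $\widetilde P$ to $F$ changes $\Phi$ by at most $4\xi$ and $\mathcal N_\kappa$ by at most $4\kappa\xi$. The claim follows from (8) and $V_\kappa\le1$. ∎

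**a) Construction.** It suffices to prove the theorem with $O(\eta)$ in place of $\eta$. By continuity of $V_\kappa$, we may assume that $c<1$ and that $\sqrt c$ is rational. Choose a rational $\lambda>0$, and then an integer $q$, such that
$$1<\frac1{\kappa\lambda^2}\le1+\eta,\qquad \lambda^2+\frac1q\le\frac1\kappa .$$
Take $d,\vartheta$ from Lemma 5 and put $\sigma=\eta\vartheta^8/(2^{16}d)$.

Discard vertices of the game that have probability zero. The program (3) has one signal $z_v(y)$ for each right vertex $v$ and each $y\in[q]^n$. At a fixed time, $z_v$ is a non-negative function on $[q]^n$. For each left vertex $u$, put
$$f_u(y)=\mathbb E_{e=(u,v)\mid u}\ z_v(y\circ\pi_e^{-1}).$$
Define the monitor rows, the performance rows and their weights by
$$(Gz)_{v,y}=\lambda z_v(y)+(1-\lambda)\,\mathbb E_{y'}z_v(y'),\qquad (Hz)_{u,y}=(T_{\sqrt c}f_u)(y),\qquad p_{u,y}=\Pr(u)\,q^{-n}.$$
Both matrices are rational and non-negative, have unit row sums, and have polynomial size for fixed $n$. The objective of (3) is $\mathbb E_u\int\Phi_{f_u}(c)\,dt$.

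Every column of $G$ has an entry at least $\lambda$. By Lemma 3 with small $\xi$, it remains to prove that $\operatorname{val}\ge c\cdot\operatorname{opt}^2$, and that $\operatorname{val}\le V_\kappa(c)+3\eta$ when $\operatorname{opt}\le\sigma$. This also covers $\epsilon=0$.

**b) A labeling gives an attack.** Given an optimal labeling $\ell$, put $z_v(y;t)=1[y_{\ell(v)}=\lceil t\rceil]$ for $0<t\le q$, and zero afterwards. Every signal has energy $1$. Every monitor row has energy $\lambda^2+(1-\lambda^2)/q\le1/\kappa$.

Let $\nu_{uj}=\Pr(\pi_e^{-1}(\ell(v))=j\mid u)$. Then $f_u(y;t)=\sum_j\nu_{uj}1[y_j=\lceil t\rceil]$, and so
$$\int\Phi_{f_u}(c)\,dt=\frac1q+c\Big(1-\frac1q\Big)\sum_j\nu_{uj}^2\ \ge\ c\,\nu_{u,\ell(u)}^2 .$$
Since $\mathbb E_u\nu_{u,\ell(u)}=\operatorname{opt}$, Jensen's inequality gives $\operatorname{val}\ge c\cdot\operatorname{opt}^2$.

**c) The monitors bound $\mathcal N_\kappa$.** Let $z$ be feasible in (3). Averaging the monitor constraints of $v$ over $y$ gives
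$$\int\big(\lambda^2\|z_v\|_2^2+(1-\lambda^2)(\mathbb Ez_v)^2\big)\,dt\le1/\kappa .$$
Since $1-\lambda^2\ge(\kappa-1)\lambda^2$, we obtain $\int\mathcal N_\kappa(z_v)\,dt\le1+\eta$. By convexity, the same bound holds for each $f_u$.

Put $b_u(t)^2=\mathbb E_{e\mid u}\|z_v(t)\|_2^2$. Then $\|f_u\|_2\le b_u$. The energy constraints give $\int\|z_v\|_2^2\,dt\le1$ and $\int b_u^2\,dt\le1$.

Call $(u,t)$ *exceptional* if $I_j^d(f_u(t))>\vartheta b_u(t)$ for some $j$, and let $j_u(t)$ be the least such $j$. Define
$$\mathcal B=\mathbb E_u\int1[(u,t)\text{ exceptional}]\;b_u(t)^2\,dt .$$
Use $\Phi_{f_u}(c)\le b_u^2$ at exceptional pairs and Lemma 5 at all other pairs. The objective is then at most
$$V_\kappa(c)+2\eta+\mathcal B .\tag{9}$$

**d) Exceptional pairs give a labeling.** Fix an exceptional pair $(u,t)$ and write $j=j_u(t)$. For a random edge $e=(u,v)$ at $u$, put
$$X_e=I^d_{\pi_e(j)}(z_v)/b_u,\qquad Y_e=\|z_v\|_2/b_u .$$
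Then $X_e\le Y_e$ and $\mathbb EY_e^2=1$. The triangle inequality for $I_j^d$ gives $\mathbb EX_e>\vartheta$.

Call $e$ *useful at $t$* if $(u,t)$ is exceptional, $X_e\ge\vartheta/4$ and $Y_e\le4/\vartheta$. The edges with $X_e<\vartheta/4$ contribute at most $\vartheta/4$ to $\mathbb EX_e$. So do the edges with $Y_e>4/\vartheta$. Useful edges therefore contribute at least $\vartheta/2$, and have conditional probability at least $\vartheta^2/8$.

For a useful edge, $\|z_v\|_2^2\ge\vartheta^2b_u^2/16$, and $\pi_e(j)$ belongs to the list
$$\mathcal J_v(t)=\{j':\ I_{j'}^d(z_v)\ge\vartheta^2\|z_v\|_2/16\}.$$
This list has at most $256d/\vartheta^4$ members whenever $z_v(t)\ne0$.

The vertices must now agree on a time, although their signals may be large at different times. We use correlated sampling, as in [11]. Consider the following regions of $(0,\infty)^2$, each of area at most $1$:
$$D_u=\{(t,s):s<b_u(t)^2\},\qquad D_v=\{(t,s):s<\|z_v(t)\|_2^2\}.$$
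Draw one unit-rate Poisson process on $(0,\infty)^3$. Each vertex considers the points whose first two coordinates lie in its region, and selects the one with the smallest third coordinate. At the selected time $t$, a left vertex takes the label $j_u(t)$, and a right vertex takes a uniform label from $\mathcal J_v(t)$. Undefined choices are made arbitrarily.

Fix an edge $e=(u,v)$. The first point above $D_u\cup D_v$ is uniform on this union, whose area is at most $2$. Suppose that $e$ is useful at its time $t$ and that $s<\vartheta^2b_u(t)^2/16$. Then the point lies above both regions, so both vertices select it. The edge is then satisfied with probability at least $\vartheta^4/(256d)$. Averaging over edges gives
$$\operatorname{opt}\ \ge\ \frac12\cdot\frac{\vartheta^2}{16}\cdot\frac{\vartheta^2}{8}\cdot\frac{\vartheta^4}{256d}\;\mathcal B=\frac{\vartheta^8\,\mathcal B}{2^{16}d}.$$
If $\operatorname{opt}\le\sigma$, then $\mathcal B\le\eta$, and (9) completes the proof. ∎

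## Appendix C: Proof of Theorem 2

Take $h=\eta/(19\kappa)$. We call $\{\tau:1/T\le|\tau|\le T\}$ the *window*. The formulas for $\phi$ give
$$|\phi(u)-1|\le|u|,\qquad |\phi(u)|\le r/|u|,\qquad |u\phi'(u)|\le r .\tag{10}$$
If all $S_\omega\succeq0$ and all $R^S_{aa}(0)\le1$, the Cauchy–Schwarz inequality gives
$$\sum_\omega|(S_\omega)_{ab}|\le1 .\tag{11}$$

**a) The SDP is a relaxation.** Let $\zeta$ be feasible in (1), with Fourier transform $\hat\zeta$. Its correlation is
$$R(\tau)=\operatorname{Re}\frac1\pi\int_0^\infty\hat\zeta(\omega)\hat\zeta(\omega)^*e^{\imath\omega\tau}\,d\omega,\qquad\text{where}\quad \frac1\pi\int_0^\infty|\hat\zeta_a||\hat\zeta_b|\,d\omega\le1 .$$
Move each frequency $\omega\ge0$ to a nearest grid point $\omega'$. Let $S_{\omega'}$ be the integral of $\hat\zeta\hat\zeta^*/\pi$ over the frequencies moved to $\omega'$. Then $S_{\omega'}\succeq0$ and $R^S_{aa}(0)=\|\zeta_a\|^2\le1$.

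For $\tau$ in the window, $|\phi(\omega\tau)-\phi(\omega'\tau)|\le2h$. Indeed, the three bounds in (10) cover frequencies below, above and inside the range of the grid, respectively. Hence $|\overline{R^S}-\overline R|\le2h$ on the window. Since $\overline R\ge0$, the last constraint of (6) holds.

Lemma 4(b) now gives $|\Lambda_i(\overline{R^S})-\Lambda_i(\overline R)|\le4h$. Two applications of Lemma 4(a) give $|\Lambda_i(R^S)-\Lambda_i(R)|\le6h$. Thus $S$ is feasible, and
$$Q/Q_\infty\le c^\star+6h .\tag{12}$$

**b) Rounding.** Let $S$ be optimal in (6) and put $C=\overline{R^S}$. By (10) and (11), each entry of $C$ varies by at most $h$ between consecutive grid points. Also $C(-\tau)=C(\tau)^\top$. Hence $C\ge-3h$ on the window, and Lemma 4(b) gives
$$\Lambda_i(C_-)\le4h\qquad\text{for all }i.\tag{13}$$

The function $R^S$ is a real positive semi-definite kernel, and dilation and averaging preserve this property. So $C$ is the covariance of a centered stationary Gaussian process $X$. Since $C$ is continuous, $X$ has a measurable version.

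We pass $X$ through a scalar function, in the manner of [22]. Take any $F\ge0$ with $\mathcal N_\kappa(F)\le1$, and write $\Phi=\Phi_F$. With an independent standard normal $Y$, define
$$Z_a(t)=\mathbb E_Y\,F\Big(X_a(t)+\sqrt{1-C_{aa}(0)}\;Y\Big)\ \ge\ 0 .$$
Using two independent copies of $Y$ shows that $\mathbb E\,Z_a(t+\tau)Z_b(t)=\Phi(C_{ab}(\tau))$. In particular, $\mathbb E\,Z_a(t)^2\le\Phi(1)\le1$.

The power series $\Phi$ has non-negative coefficients with sum at most $1$. It is thus convex and non-decreasing on $[0,1]$, and $|\Phi(s)-\Phi(s_+)|\le s_-$ on $[-1,1]$.

For a monitor $m$, the constraint in (6), Lemma 4(a) and (13) give $\Lambda_m(C_+)\le\beta_m+11h$. Bounding $\Phi$ by its chord on $[0,1]$ and using $\kappa\beta_m\ge1$, we obtain
$$\begin{aligned}\Lambda_m(\Phi(C))&\le\Phi(0)+\big(\Phi(1)-\Phi(0)\big)\beta_m+15h\\ &\le\beta_m\big(\Phi(1)+(\kappa-1)\Phi(0)\big)+15h\\ &=\beta_m\,\mathcal N_\kappa(F)+15h\ \le\ \beta_m(1+15\kappa h).\end{aligned}$$
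For the objective, (13), Jensen's inequality and Lemma 4(a) give
$$\Lambda_0(\Phi(C))\ge\Phi(\Lambda_0(C_+))-4h\ge\Phi\big((c^\star-h)_+\big)-4h .$$
Apply Lemma 1 to $Z/\sqrt{1+15\kappa h}$ and take the supremum over $F$. This yields
$$Q/Q_\infty\ge V_\kappa\big((c^\star-h)_+\big)-19\kappa h .\tag{14}$$

**c) Computation.** The dimensions and bit lengths of (6) are polynomial in the input length and $1/h$. Its feasible set is bounded. It contains every family with $0\preceq S_\omega\preceq2hI/|\Omega|$, and hence a known ball of radius $h/|\Omega|$. The ellipsoid method [23] therefore finds $\bar c$ with $|\bar c-c^\star|\le h$ in polynomial time.

Put $\hat c=(\bar c-2h)_+$, so that $c^\star-3h\le\hat c\le(c^\star-h)_+\le1$. The two bounds of the theorem follow from (12), (14) and the monotonicity of $V_\kappa$. Finally, since $Q/Q_\infty\ge1/\kappa$,
$$\hat c+\eta\ \le\ \rho(\kappa)V_\kappa(\hat c)+\eta\ \le\ \big(\rho(\kappa)+(\rho(\kappa)+1)\kappa\eta\big)\,Q/Q_\infty .\qquad∎$$

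## Appendix D: Proof of Theorem 3

**a) Lower bounds.** Let $F\ge0$ satisfy $\mathcal N_\kappa(F)\le1$, and put $\mu=(\mathbb EF)^2$. Then $\mu\le\mathbb EF^2\le1-(\kappa-1)\mu$, so $\mu\le1/\kappa$. The Hermite expansion gives
$$\Phi_F(c)\le\mu+c\,(\mathbb EF^2-\mu)\le c-(c\kappa-1)\mu .$$
By P5 and Hölder's inequality,
$$\Phi_F(c)\le\mu^{(1-c)/(1+c)}\,(\mathbb EF^2)^{2c/(1+c)}\le\mu^{(1-c)/(1+c)} .$$

Fix $c\in(1/\kappa,1)$. The smaller of these two bounds is continuous in $\mu\in[0,1/\kappa]$ and is everywhere less than $c$. Hence $V_\kappa(c)<c$, and $\rho(\kappa)>1$.

The second bound also gives $V_\kappa(c)\le\kappa^{2c-1}$. For $\kappa\ge2$, the choice $c=1/(2\ln\kappa)$ yields $\rho(\kappa)\ge\kappa/(2e\ln\kappa)$.

**b) The linear upper bound.** Take $F(s)=s_+$. Since $XY\le X_+Y_++X_-Y_-$, we have $\Phi_F(c)\ge c/2$. Also $\mathcal N_\kappa(F)=\tfrac12\big(1+(\kappa-1)/\pi\big)$. Thus $c/V_\kappa(c)\le1+(\kappa-1)/\pi$.

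**c) The asymptotic upper bound.** Let $F$ be the indicator of $(t,\infty)$, where $t$ is chosen so that this set has Gaussian measure $p=(\ln\kappa)/\kappa$. As $\kappa\to\infty$,
$$t^2\sim2\ln\kappa,\qquad \mathcal N_\kappa(F)=p+(\kappa-1)p^2\sim\kappa p^2 .$$
Let $\varphi$ be the normal density and $\mathrm{He}_l$ the monic Hermite polynomials. We have $\hat F_0=p$ and $\varphi(t)\sim tp$. For each fixed $l\ge1$, it follows that
$$\hat F_l=\mathrm{He}_{l-1}(t)\,\varphi(t)/\sqrt{l!}\ \sim\ p\,t^l/\sqrt{l!}\,.$$

Fix $J\ge1$ and put $\mathcal E_J(s)=\sum_{l=0}^Js^l/l!$. The tangent at $s=1$ shows that $\mathcal E_J(s)\ge\mathcal E_{J-1}(1)\,s$ for $s\ge0$. Keeping the first $J+1$ terms of $\Phi_F$, we obtain, uniformly in $c\in[0,1]$,
$$V_\kappa(c)\ge\frac{1-o(1)}\kappa\,\mathcal E_J(ct^2)\ge(1-o(1))\,\frac{2\,\mathcal E_{J-1}(1)\ln\kappa}{\kappa}\;c .$$
Hence $\limsup_{\kappa\to\infty}2\rho(\kappa)\ln\kappa/\kappa\le1/\mathcal E_{J-1}(1)$. Letting $J\to\infty$ gives the bound $1/e$, which matches part a). ∎
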